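# Optimization without Identification on Low-Rank Graphs via Knowledge-Gradient Pair Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization on a partially observed graph pays for adjacency entries as well as for function values. Identifying a rank-$d$ graph on $n$ nodes takes about $nd$ entries. We ask how many are needed only to find its best node, and determine the answer for Gaussian memberships and a linear objective. With a flat core spectrum and $\log n\ll d\ll\log^2 n$, one query per node is asymptotically necessary and sufficient. For $\log^2 n\ll d\le n^{o(1)}$, failure probability $\delta$ costs $(1+o(1))\,nd\log(1/\delta)/(2\log^2 n)$ queries. More generally, we find the optimal limit law of the rank of the returned node at every budget, allowing indefinite and ill-conditioned cores. The lower bound covers all adaptive algorithms with $o(n)$ evaluations. The knowledge-gradient score of Hong, Mei, Imani and Lan attains it at all budgets at once when run on an enlarged landmark pool. With a small fixed pool, every rule loses an unbounded factor in the second regime.

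## 1 Introduction

When the candidates of an expensive optimization problem are the nodes of a graph, their affinities help to predict their values. In molecular and biological applications each affinity may itself require a computation or an assay. The number of revealed entries is then a second budget, beside the number of evaluations.

Hong et al. (2025) address this setting with a low-rank surrogate. An entry between a node and a reference node, called a landmark, is a linear measurement of the node's membership vector, and $d$ such measurements *pin* the node. They show that identifying the surrogate requires at least $nd-\binom d2$ entries, and they propose a knowledge-gradient rule that directs queries to competitive nodes.

However, their guarantee that this rule removes the feature error assumes a budget that pins every node (their Corollary A.2). It therefore does not separate optimizing from identifying. This leaves a natural question: **how many entries does it take to find the best node, and does the knowledge gradient use that many?**

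We answer it in the Gaussian working model from which their rule is derived. A query of $v$ against $u$ returns the value of $v$ times a coefficient that depends on $u$, plus a nuisance term of variance about $d$. Among $n$ nodes, both the value and the coefficient can reach $\sqrt{2\log n}$. A well-chosen query thus distinguishes the optimum from a typical node with signal-to-noise ratio $4\log^2 n/d$, and most nodes can be discarded long before they are pinned.

To show that nothing better is possible, we must handle answers that are exact, bilinear in two unknown vectors, and informative about both endpoints. To show that the knowledge gradient achieves it, we must handle an unknown geometry and a gap between the two best values that tends to zero.

The paper makes three contributions.

- **Exact query complexity.** We determine, at every budget, the optimal asymptotic probability of finding one of the $m$ best nodes. It depends on the graph through one effective dimension.
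- **Optimality of the knowledge gradient.** In the range of states that determines the cost, the lookahead score is asymptotically a likelihood ratio. It attains the optimum without knowing the core, the objective or the budget.
- **Sources of the saving.** Preselected pairs gain at most a constant factor over identification for well-conditioned cores, and a small fixed landmark block forfeits nearly one of the two logarithms.

## 2 Related Work

**Optimization on Graphs and Structure Recovery.** Spectral bandits assume a known graph (Valko et al., 2014), and local graph optimization reveals neighborhoods (Wan et al., 2023). Adaptive matrix completion (Krishnamurthy and Singh, 2014) recovers the whole matrix and cannot use fewer entries than it has parameters. Our query model, landmarks and acquisition score come from Hong et al. (2025). To our knowledge, no earlier result determines the cost of optimization in that model.

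**Adaptive Sampling and Sequential Search.** Bandit methods for maximum inner product search sample coordinates of the candidates. On Gaussian candidates with a flat query vector, the bound of Tiwari et al. (2022) is still of order $nd$. The benefit of testing against a strong partner appears in rank-one bandits (Katariya et al., 2017). Sequential search among independent streams with two given distributions is classical (Posner, 1963; Lai et al., 2011), and its logarithmic advantage over fixed sampling is known (Malloy and Nowak, 2014; Castro, 2014). We use the classical one-sided sequential test (Wald and Wolfowitz, 1948; Robbins and Siegmund, 1974) as a tool. What is new is that the graph problem, with its coupled noiseless observations, reduces to this test with no loss in the constant.

**Value of Information.** The knowledge gradient is due to Frazier et al. (2008), and its lookahead form KG($*$) to Frazier and Powell (2010). For a fixed number of alternatives, the one-step rule is not asymptotically optimal (Yang et al., 2023). Our limit instead lets the number of alternatives grow. We count queries by comparing every node's index with the lowest index of a best node, as in the boundary-crossing analysis of greedy selection by Li et al. (2025).

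## 3 Problem Statement

Let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_d)$ vectors. For a symmetric nonsingular core $C$ and a unit vector $\theta$, set
$$A_{uv}=\tfrac12+x_u^\top Cx_v,\qquad y(v)=\theta^\top x_v .$$
The objective has no node-specific residual.

Up to scale, this graph lies in the class of Hong et al., whose memberships lie in a simplex and whose core has entries in $[0,1]$. Indeed, let $E\in\mathbb R^{(d+1)\times d}$ have orthonormal columns orthogonal to $\mathbf 1$. The memberships $\mathbf 1/(d+1)+\epsilon Ex_v$ and the core $\frac12\mathbf{11}^\top+\epsilon ECE^\top$ give the entries $\frac12+\epsilon^3x_u^\top Cx_v$. They are valid with high probability when $\epsilon$ is small enough. Entries are exact, so the scale is immaterial. From now on we subtract $\frac12$ from $A$ and normalize $\|C\theta\|=1$.

An algorithm interleaves at most $Q=qn$ *pair queries*, each returning $A_{uv}$ for some $u\ne v$, with at most $T$ evaluations of $y$. It may be adaptive and randomized. Let $\rho$ be the rank, among all nodes, of the best node it evaluates. Thus $\rho=1$ means that it finds $v^*=\arg\max_v y(v)$ and has zero simple regret.

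All parameters may depend on $n$, and limits are taken as $n\to\infty$. Define
$$D=\frac{\|C\|_F^2}{\|C\theta\|^2},\qquad L=\sqrt{2\log n},\qquad \kappa=\frac{L^4}{D},\qquad \omega=1+\frac1\kappa .$$
The *effective dimension* $D$ equals $d$ when all eigenvalues of $C$ have the same modulus, and it can be much smaller otherwise.

**Assumption 1.** $\|C\|\le c_0\|C\theta\|$ for a constant $c_0$, $D/\log n\to\infty$, and $d=n^{o(1)}$.

The first condition says that the objective has some weight on the strong modes of the graph. It holds for every $\theta$ when $C$ has bounded condition number, and it implies $D\le c_0^2d$.

## 4 Methodology

The method learns the geometry from a pool of nodes and then lets the other nodes compete for queries. The pool is large enough to contain nearly the best possible landmarks, yet it costs only $o(n)$ queries.

### 4.1 Geometry from a Large Landmark Pool

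Let $\mathcal R$ consist of the last $r=\lceil n/(d\log n)\rceil$ nodes. Query all pairs in a block of $2d+1$ of them. The missing diagonal is $A_{uu}=A_{uJ'}A_{JJ'}^{-1}A_{Ju}$, where $J,J'$ split the other $2d$ nodes of the block equally. Fix a $d$-subset $I$ of the block, evaluate its nodes, and query every other pool node against $I$. Almost surely,
$$A_{uv}=A_{uI}A_{II}^{-1}A_{Iv},\qquad y(v)=y_I^\top A_{II}^{-1}A_{Iv}.$$
So $C$, $\theta$ and the pool memberships are known in the coordinates $A_{Iv}$.

Every other node receives the working prior $\mathcal N(0,\hat\Sigma)$, where $\hat\Sigma=r^{-1}\sum_{u\in\mathcal R}x_ux_u^\top$. Posteriors of $y(v)$ do not depend on the coordinates. We rescale $y$ to have working variance one and put $\ell=\max_{u\in\mathcal R}y(u)$.

### 4.2 Decision-Aware Search

Choose landmarks $u_1,\dots,u_d\in\mathcal R$ with independent directions greedily, each giving the largest reduction in the working variance of $y(v)$. This sequence is the same for every $v$. Let $\tau_k$ be the total reduction after $k$ landmarks, so that $\tau_0=0$ and $\tau_d=1$. Let $M_v(k)$ be the corresponding posterior mean. With $Z$ standard normal, the KG($*$) score of a node with $k$ answers and mean $\mu\le\ell$ is
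$$\sigma(k,\mu)=\max_{k<j\le d}\frac{F(\ell-\mu,\ \tau_j-\tau_k)}{j-k},\qquad F(G,s)=\mathbb E(\sqrt sZ-G)_+ .$$

**Algorithm 1.**

1. Build the pool, and set $k_v=0$ for every $v\notin\mathcal R$.
2. Among unevaluated nodes outside $\mathcal R$ with $k_v<d$, select the largest $\sigma(k_v,M_v(k_v))$, breaking ties toward the smallest $v$.
3. Query $v$ against $u_{k_v+1}$ and increase $k_v$. If now $M_v(k_v)>\ell$, evaluate $v$. Return to step 2.

The score is that of Hong et al. (2025, Section 4.3) with a known coefficient. The pool is larger than theirs, and a node is evaluated as soon as it takes the lead.

**Lemma 1 (Gain of the greedy landmarks).** Under Assumption 1 there are constants $c>0$ and $c_1\in(0,\frac14]$ such that the following hold for all pools outside an event of probability $o(1)$.

(i) $\ell=(1+o(1))L$.

(ii) There are independent standard Brownian motions $B_v$ with $\max_{v\notin\mathcal R,\,k}|M_v(k)-B_v(\tau_k)|\le n^{-1/3}$, except with probability at most $1/n$.

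(iii) With $t_k=kL^2/D$, we have $|\tau_k/t_k-1|\le c\sqrt{t_k}+o(1)\le\frac12$ whenever $0<t_k\le c_1$.

**Lemma 2 (The score as a likelihood ratio).** For these pools, define the *index* $\iota(k,\mu)=\log(\sigma(k,\mu)/\sigma(0,0))$. Uniformly over $t_k\le c_1/4$ and $|\mu|\le L/4$,
$$\iota(k,\mu)=L\mu-\tfrac12L^2\tau_k+O\big(\tau_k+|\mu|/L+o(1)\big)\,\big(L|\mu|+L^2\tau_k\big).$$

The proofs are in Appendix B(C) and B(D).

### 4.3 Theoretical Guarantees

Let $W$ be a standard Brownian motion. Put $Y_j=W(\kappa j)-\kappa j/2$ and $N_b=\min\{j\ge1:Y_j\le-b\}$ for $b\in\mathbb R$. Define
$$q_\kappa(b)=\mathbb EN_b,\qquad p_\kappa(b)=1-\mathbb Ee^{Y_{N_b}}=\mathbb P\big(W(\kappa j)+\kappa j/2>-b\ \text{ for all }j\ge1\big).$$
The last equality is Wald's likelihood-ratio identity. Let $\Psi_\kappa$ be the increasing function whose graph is the segment from the origin to $(q_\kappa(0),p_\kappa(0))$, followed by the curve $(q_\kappa(b),p_\kappa(b))_{b\ge0}$.

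**Theorem 1 (Lower bound).** Under Assumption 1, consider any algorithm with $qn$ pair queries and $o(n)$ evaluations, even one that knows $C$ and $\theta$. For every fixed $m\ge1$,
$$\mathbb P(\rho>m)\ \ge\ (1-\Psi_\kappa(q))^m-o(1).$$

**Theorem 2 (Optimality of the knowledge gradient).** Under Assumption 1, Algorithm 1 makes $O_P(d\log n)$ evaluations. When stopped after $qn$ pair queries, including those for the pool, it satisfies, for every fixed $m\ge1$,
$$\mathbb P(\rho>m)=(1-\Psi_\kappa(q))^m+o(1).$$

The proofs are in Appendix B(B) and B(E). The rank is therefore asymptotically geometric, as if a random fraction $\Psi_\kappa(q)$ of all nodes had been evaluated. The limits in Lemma A.1(i) give the following explicit form.

**Corollary 1 (Query complexity).** Under Assumption 1, fix $\delta\in(0,1)$ and let $d\log n\ll T\ll n$. The least budget $Q^*$ that finds $v^*$ with probability $1-\delta$ is $\Theta(n+nD/\log^2n)$. Moreover,
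$$Q^*\sim(1-\delta)\,n\quad\text{if }D\ll\log^2n,\qquad\qquad Q^*\sim\frac{nD\log(1/\delta)}{2\log^2n}\quad\text{if }D\gg\log^2n .$$

## 5 Comparisons

Three questions locate the source of the saving. **(Q1)** Could preselected pairs, such as uniform ones, do as well? **(Q2)** Is the large pool necessary? **(Q3)** What changes when the dimension is below $\log n$? We answer them by proof, in Appendix B(F), and report no experiments.

**Proposition 1 (Preselected pairs).** Under Assumption 1, suppose the pairs are chosen independently of the data, $Q=o(nD)$, and $T\le n^{1-\xi}$ for a constant $\xi>0$. Then $\mathbb P(\rho=1)\to0$.

**Proposition 2 (A small fixed pool).** Under Assumption 1, suppose every query has an endpoint in a fixed set of $O(D)$ nodes, $Q=o(nD/(\log n\log\log n))$, and $T=o(n)$. Then $\mathbb P(\rho=1)\to0$.

For a well-conditioned core with $d\gg\log^2n$ and $d\log n\ll T\le n^{1-\xi}$, the budgets compare as follows.

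| Task and design | Pair queries |
|---|---|
| Identify the graph | $\Theta(nd)$ |
| Optimize with preselected pairs | $\Theta(nd)$ |
| Optimize with $O(d)$ fixed landmarks | $\Omega(nd/(\log n\log\log n))$ |
| Optimize without restriction, or by Algorithm 1 | $\Theta(nd/\log^2n)$ |

The third row covers an initial block of $d$ or $2d+1$ landmarks, as used by Hong et al.

**Proposition 3 (Low dimension).** Let $C=I$ and $d=o(\log n)$. With $qn$ pair queries and $o(n)$ evaluations, the smallest achievable $\mathbb P(\rho>m)$ is $(1-\min(2q,1))^m+o(1)$.

In this regime one query can screen both of its endpoints. Hence the condition $D\gg\log n$ cannot be dropped from Theorem 1.

## 6 Conclusion

For Gaussian memberships, finding the best node is cheaper than identifying the graph by a factor that we determine exactly. The knowledge gradient collects the whole saving if it can choose its landmarks from a large pool. The results assume exact entries and a linear objective. They are asymptotic, with error terms that may vanish slowly, so they do not predict performance on a particular benchmark. Non-Gaussian memberships, and objectives carried only by weak modes of the core, remain open.

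## Appendix A. Sequential Tests and Gaussian Measurements

The letter $c$ denotes constants that depend only on $c_0$, and "whp" means with probability $1-o(1)$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. The reflection principle and time inversion give
$$\mathbb P\big(|W(s)|\le\tfrac14\max(s,a)\ \text{ for all }s\ge0\big)\ge1-4e^{-a/32}.\tag{1}$$

**Lemma A.1 (The curve $\Psi_\kappa$).**

(i) The pair $(q_\kappa(b)/\omega,\ p_\kappa(b))$ extends continuously to $(\kappa,b)\in[0,\infty]\times\mathbb R$. The function $\Psi_\kappa(\beta\omega)$ extends continuously to $(\kappa,\beta)\in[0,\infty]^2$. It equals $1-e^{-\beta/2}$ at $\kappa=0$, $\min(\beta,1)$ at $\kappa=\infty$, and $1$ at $\beta=\infty$.

(ii) $\Psi_\kappa$ is concave. Let $N\ge0$ be an integrable stopping time of a filtration in which $Y$ is adapted and has increments independent of the past. Then for $a\ge1$,
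$$\mathbb E[e^{Y_N}\wedge a]\ge1-\Psi_\kappa(\mathbb EN+4\omega/a).$$

*Proof.* (i) For $b\ge0$, the last time $\Theta_b$ at which $W(s)-s/2\ge-b$ has mean $2b+4$, and $N_b\le1+\Theta_b/\kappa$. Hence
$$q_\kappa(b)\le4\omega e^b,\tag{2}$$
and $N_b/\omega$ is dominated uniformly in $\kappa$ and locally uniformly in $b\in\mathbb R$.

Now let $(\kappa,b)$ converge, and recall that $W(s)/s\to0$ almost surely.

- If the limit of $\kappa$ is in $(0,\infty)$, neither limiting walk takes the value $-b$, almost surely. So $N_b$ and the event defining $p_\kappa(b)$ stabilize.
- If $\kappa\to0$, then $\kappa N_b$ tends to the passage time of $W(s)-s/2$ to $-b_+$. The pair tends to $(2b_+,1-e^{-b_+})$.
- If $\kappa\to\infty$, then eventually $N_b=1$ and the event holds. The pair tends to $(1,1)$.

In each case the increasing functions $\beta\mapsto\Psi_\kappa(\beta\omega)$ converge to a continuous distribution function, using $p_\kappa(b)\ge1-e^{-b}$. Such convergence is uniform.

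(ii) Let $V(z)=\inf_N\mathbb E[N+ze^{Y_N}]$. By the theory of Markov optimal stopping (Chow et al., 1971), $V$ is the same for all such filtrations and satisfies
$$V(z)=\min\{z,\ 1+\mathbb EV(ze^{Y_1})\}.$$
The function $z-V(z)$ is convex, vanishes on $[0,1]$, and is positive for large $z$. Its zero set is therefore an interval $[0,z_*]$, and by continuity both terms of the minimum agree at $z_*$.

Start from $z=z_*e^b$ with $b\ge0$, iterate the equation up to time $N_b$, and apply Fatou's lemma. This shows that $N_b$ is optimal at $z$. Hence every $N$ satisfies
$$1-\mathbb Ee^{Y_N}\le p_\kappa(b)+\frac{\mathbb EN-q_\kappa(b)}{z_*e^b}.$$
For $b=0$ this line passes through the origin, because $N=0$ is also optimal at $z_*$. Every point of the graph of $\Psi_\kappa$ is achieved by a randomized stopping time and lies on one of these lines. So $\Psi_\kappa$ is their lower envelope. It is thus concave, and $\mathbb Ee^{Y_N}\ge1-\Psi_\kappa(\mathbb EN)$.

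Finally, let $N'$ be the first time $j\ge N$ with $e^{Y_j}\le a$. Then $e^{Y_{N'}}\le e^{Y_N}\wedge a$. By (2), $\mathbb E[N'-N]\le4\omega\,\mathbb Ee^{Y_N}/a\le4\omega/a$. Apply the previous bound to $N'$. ∎

Put $g_u=Cx_u$ and $z_u=\theta^\top g_u\sim\mathcal N(0,1)$. For a node set $S$, let $\Gamma_S$ be the Gram matrix of $(g_u)_{u\in S}$, let $P_S$ project onto their span, and let $\tau(S)=\|P_S\theta\|^2$. Given $(x_u)_{u\in S}$ and the entries between $S$ and $v\notin S$, the law of $y(v)$ is $\mathcal N(\theta^\top P_Sx_v,\ 1-\tau(S))$.

**Lemma A.2 (Information in a set of partners).** Under Assumption 1, fix $S$ and $t>0$ with $|S|+t\le D$. With probability at least $1-3e^{-t}$,
$$\|\Gamma_S/D-I\|\le c\sqrt{(|S|+t)/D},\qquad \sum_{u\in S}z_u^2\le c(|S|+t).\tag{3}$$
Moreover, for a small constant $c_1$, the following event $\mathcal E$ holds whp: $\max_u|z_u|\le L$, and every $S$ with $\delta_S:=|S|L^2/D\le c_1$ satisfies
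$$\|\Gamma_S/D-I\|\le c\sqrt{\delta_S},\qquad \tau(S)\le\frac{1+c\sqrt{\delta_S}}{D}\sum_{u\in S}z_u^2.\tag{4}$$

*Proof.* For a unit vector $w$, the variable $w^\top\Gamma_Sw$ has the law of $\|Cx_1\|^2$, whose mean is $D$. We have $\|C^2\|_F\le c_0\sqrt D$ and $\|C^2\|\le c_0^2$. Bernstein's inequality bounds the deviation by $c(\sqrt{Ds}+s)$, except with probability $2e^{-s}$. A $\frac14$-net of size $9^{|S|}$ gives the first part of (3), and the second is a chi-square tail bound. Take $t=|S|L^2$, sum over all $S$, and use $\tau(S)=z_S^\top\Gamma_S^{-1}z_S$ to obtain (4). Finally, $2n\bar\Phi(L)\to0$. ∎

## Appendix B. Derivations

By Lemma A.1(i), it suffices to prove the theorems along subsequences on which $\kappa$ and $q/\omega$ converge in $[0,\infty]$.

**(A) Missing the $m$ best nodes.** This paragraph does not use Assumption 1. Fix an algorithm, a constant $a\ge1$, and a cap $\bar k=o(n)$. For each $v$, follow the run until it ends, is about to evaluate $v$, or is about to give $v$ more than $\bar k$ partners. Let $S_v$ be the partners of $v$ at that time, and set
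$$\nu_v=\tau(S_v),\qquad\mu_v=\theta^\top P_{S_v}x_v,\qquad\Lambda_v=e^{L\mu_v-L^2\nu_v/2}.$$
Let $\mathcal G$ contain the nodes $v\ne v^*$ that are never evaluated, have at most $\bar k$ partners in the whole run, and satisfy $L^2\nu_v\le a$ and $L|\mu_v|\le a$. With $y^*=y(v^*)$, define
$$\bar\Lambda=\frac1n\sum_{v\in\mathcal G}(\Lambda_v\wedge a),\qquad \zeta=\frac{(n\bar\Phi(y^*))^m}{m!}.$$
Since $\bar\Phi(y^*)$ is the minimum of $n$ uniform variables, $\mathbb E\zeta\to1$ and $\mathbb E\zeta^2=O(1)$. We claim that
$$\mathbb P(\rho>m)\ge\big(\mathbb E[\zeta\bar\Lambda]\big)^m-o(1).\tag{5}$$

For an $m$-set $U$, let $\mathcal F_U$ be the event that no node of $U$ is evaluated and no pair inside $U$ is queried. Condition on the random seed, the memberships outside $U$, and the transcript. On $\mathcal F_U$, every observation involving $U$ is an adaptively chosen linear measurement of a single $x_v$. So the $x_v$, $v\in U$, are conditionally independent Gaussians, each conditioned on its own measurements. The events that $U$ is the set of the $m$ best nodes are disjoint, and therefore
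$$\mathbb P(\rho>m)\ge\sum_U\mathbb E\Big[\mathbf 1_{\mathcal F_U}\prod_{v\in U}\pi_{v,U}\Big],$$
where $\pi_{v,U}$ is the conditional probability that $y(v)>\max_{u\notin U}y(u)$.

The integrands are nonnegative, so we may restrict them to the events $U\subseteq\mathcal G$ and $|y^*-L|\le1$. The second holds whp. On these events the maximum outside $U$ is $y^*$, and Mills' ratio gives
$$\pi_{v,U}=\bar\Phi\Big(\frac{y^*-\mu_v}{\sqrt{1-\nu_v}}\Big)=(1+o(1))\,\bar\Phi(y^*)\,\Lambda_v .$$
Only $o(n^m)$ ordered $m$-tuples from $\mathcal G$ contain a repeated node or a queried pair. Hence $\mathbb P(\rho>m)\ge\mathbb E[\zeta\bar\Lambda^m]-o(1)$. Jensen's inequality with weight $\zeta/\mathbb E\zeta$ proves (5).

We also need a Brownian representation. Fix $v$, the seed, and $X_{-v}=(x_u)_{u\ne v}$. After Gram–Schmidt orthogonalization, the answers involving $v$ are independent standard normals. When the partner set grows from $S$ to $S'$, the posterior mean moves by a conditionally $\mathcal N(0,\tau(S')-\tau(S))$ increment. We may therefore generate the truncated run from a Brownian motion $B$, with posterior mean $B(\tau(S))$ at every step. Answers with zero increment are drawn from auxiliary normals included in the initial $\sigma$-field. Then $\nu_v$ is a stopping time, and
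$$\Lambda_v=\Lambda(\nu_v),\qquad\text{where }\Lambda(t)=e^{LB(t)-L^2t/2}.\tag{6}$$

**(B) Proof of Theorem 1.** If $q/\omega\to\infty$ there is nothing to prove, so let $q=O(\omega)$. Since $\omega L^2/D=L^2/D+L^{-2}\to0$, we can choose $K\to\infty$ with $K^2\omega L^2/D\to0$. Set $\bar k=\lceil K\omega\rceil$. Call $u$ *heavy* if $z_u^2>K$, and let $H_v$ count the heavy nodes in $S_v$.

*One node.* Condition on the seed and on $X_{-v}$, and suppose the nodes other than $v$ satisfy $\mathcal E$. By (4), for a deterministic $\eta\to0$ with $\eta\ge0$,
$$\nu_v\le\Delta_0+H_v\Delta,\qquad \Delta_0=(1+\eta)K\bar k/D,\qquad\Delta=(1+\eta)L^2/D .$$
Here $L^2\Delta_0\to0$, and $\kappa':=L^2\Delta=(1+\eta)\kappa$. The count $H_v$ is known at time $\nu_v$, so $\Delta_0+H_v\Delta$ is also a stopping time.

The sequence $\log\Lambda(\Delta_0+j\Delta)-\log\Lambda(\Delta_0)$ is the walk $Y$ with parameter $\kappa'$, and $\mathbb E|\log\Lambda(\Delta_0)|\to0$. The process $\Lambda\wedge a$ is a bounded supermartingale, and $x\mapsto e^x\wedge a$ is $a$-Lipschitz. Optional stopping and Lemma A.1(ii) give, for the conditional expectation $\mathbb E'$,
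$$\mathbb E'[\Lambda_v\wedge a]\ \ge\ \mathbb E'[\Lambda(\Delta_0+H_v\Delta)\wedge a]\ \ge\ 1-\Psi_{\kappa'}(\mathbb E'H_v+4\omega/a)-o(1).\tag{7}$$

*The budget.* Define $\zeta_v$ like $\zeta$, with $\max_{u\ne v}y(u)$ in place of $y^*$. It is a function of $X_{-v}$ and equals $\zeta$ unless $v=v^*$. It has mean $1+o(1)$ and bounded second moment.

A query contributes at most once to the sum of $H_v$ over the nodes $v$ that are not heavy. This is what prevents a loss of a factor two. For the remaining nodes use $H_v\le\bar k$. Heaviness of $v$ is independent of $\zeta_v$, and $\mathbb E[\zeta_v\mathbf 1\{v=v^*\}]=O(1/n)$. Consequently,
$$\frac1n\sum_v\mathbb E[\zeta_vH_v]\le q\,\mathbb E\zeta+\bar k\cdot O(e^{-K/2}+1/n)=q+o(\omega).\tag{8}$$

*Averaging.* At most $1+T+2Q/\bar k=o(n)$ nodes equal $v^*$, are evaluated, or exceed the cap. By Cauchy–Schwarz, they contribute $o(1)$ to $n^{-1}\sum_v\mathbb E[\zeta_v(\Lambda_v\wedge a)]$. Apply (1) to $W(s)=LB(s/L^2)$. Outside an event of conditional probability $4ae^{-a/32}$, either $\Lambda_v\le e^{-a/4}$, or both $L^2\nu_v\le a$ and $L|\mu_v|\le a$. With $\epsilon_a=e^{-a/4}+4a^2e^{-a/32}$, we obtain
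$$\mathbb E[\zeta\bar\Lambda]\ \ge\ \frac1n\sum_v\mathbb E[\zeta_v(\Lambda_v\wedge a)]-\epsilon_a-o(1)\ \ge\ 1-\Psi_{\kappa'}\big(q+4\omega/a+o(\omega)\big)-\epsilon_a-o(1).$$
The second step uses (7), (8), the concavity of $\Psi_{\kappa'}$, and Cauchy–Schwarz for the failure of $\mathcal E$. Let $n\to\infty$ and then $a\to\infty$. Lemma A.1(i) and (5) complete the proof. ∎

**(C) Proof of Lemma 1.** Whp $\|\hat\Sigma-I\|=O(\sqrt{d/r})=n^{-1/2+o(1)}$, and all pool memberships have norm $n^{o(1)}$. Since $r=n^{1-o(1)}$, (i) follows. Put
$$\hat x_v=\hat\Sigma^{-1/2}x_v,\qquad\hat g_u=\hat\Sigma^{1/2}g_u,\qquad\hat\theta=\hat\Sigma^{1/2}\theta/\|\hat\Sigma^{1/2}\theta\|.$$
Let $\hat P_k$ project onto the span of $\hat g_{u_1},\dots,\hat g_{u_k}$. Then $\tau_k=\|\hat P_k\hat\theta\|^2$ and $M_v(k)=\hat\theta^\top\hat P_k\hat x_v$.

Given the pool, the variables $\hat\theta^\top\hat P_kx_v$ are centered Gaussian with covariance $\tau_{\min(j,k)}$, independently over $v$. Filling in Brownian bridges defines $B_v$. The error in (ii) is at most $\|\hat x_v-x_v\|$, which is below $n^{-1/3}$ unless $\|x_v\|>n^{1/10}$. This proves (ii).

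The pool satisfies $\mathcal E$ whp, and passing to the hatted vectors changes the bounds in (4) by $o(1)$. This gives $\tau_k\le(1+c\sqrt{t_k}+o(1))t_k$ and $\|\hat g_u\|^2=(1+o(1))D$.

For the reverse inequality we compare the greedy choice with an average, as in greedy approximation (DeVore and Temlyakov, 1996). Let $\bar x$ be the mean of the $d$ pool memberships with the largest $z_u$. Its component along the unit vector $C\theta$ is $(1+o(1))L$ whp, because $r/d=n^{1-o(1)}$. Its orthogonal component is Gaussian with covariance at most $I/d$, so it has norm at most $2$ whp. Hence
$$\theta^\top C\bar x=(1+o(1))L,\qquad\|C\bar x\|\le(c_0+o(1))L.$$
Since $\|\hat P_k\hat\theta\|=\sqrt{\tau_k}$, for each $k$ some pool node satisfies
$$\hat g_u^\top(\hat\theta-\hat P_k\hat\theta)\ge L\,(1-c_0\sqrt{\tau_k}-o(1)).$$
Adding this node gains at least the square of the left side divided by $\|\hat g_u\|^2$. So, when $\tau_k$ is below a small constant,
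$$\tau_{k+1}-\tau_k\ge(1-c_0\sqrt{\tau_k}-o(1))^2L^2/D .$$
Insert the upper bound on $\tau_k$, sum over $k$, and decrease $c_1$ if necessary. This proves (iii). ∎

**(D) Proof of Lemma 2.** We have $\partial_GF=-\bar\Phi(G/\sqrt s)$ and $\partial_sF=\varphi(G/\sqrt s)/(2\sqrt s)$. Also $F\sim s^{3/2}G^{-2}\varphi(G/\sqrt s)$ as $G/\sqrt s\to\infty$. Thus, uniformly for $G\ge L/2$ and $0<s\le1$,
$$\partial_G\log F=-(1+o(1))\frac Gs,\qquad\partial_s\log F=(1+o(1))\frac{G^2}{2s^2}\ge\frac{L^2}9.\tag{9}$$
A maximizer $j$ in $\sigma(k,\mu)$ does at least as well as $j=d$, so
$$F(\ell-\mu,1-\tau_k)\le d\,F(\ell-\mu,\tau_j-\tau_k).$$
By (9), $1-\tau_j\le9L^{-2}\log d=o(1)$. Both $\sigma(k,\mu)$ and $\sigma(0,0)$ are therefore maxima over the same set of $j$ satisfying this inequality.

For these $j$, Lemma 1(iii) forces $t_j>c_1$. Hence $k/j\le t_k/c_1\le\frac14$, and $\log(j/(j-k))=O(\tau_k)$. Integrate (9) along the segment from $(\ell,\tau_j)$ to $(\ell-\mu,\tau_j-\tau_k)$. On it, $G/L=1+O(|\mu|/L)+o(1)$ and $s=1+O(\tau_k)+o(1)$. This gives the claimed expansion for the log-ratio of the two terms at each such $j$, and hence for the log-ratio of the maxima. ∎

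**(E) Proof of Theorem 2.** Condition on a pool as in Lemma 1. By the reflection principle, the expected number of evaluations is at most $d+1+2n\bar\Phi(\ell-n^{-1/3})$. Over the randomness of the pool, this is $O_P(d+n/r)=O_P(d\log n)$. By Theorem 1, it remains to bound $\mathbb P(\rho>m)$ from above.

Put $s_k=L^2\tau_k$ and $W_v(s)=LB_v(s/L^2)$. By Lemmas 1 and 2, we can fix a small $\gamma>0$ such that, for large $n$ and $1\le k\le k_1:=\lfloor\gamma D/L^2\rfloor$,
$$s_k\ge\kappa k/2,\qquad |\iota(k,\mu)-(L\mu-s_k/2)|\le s_k/8\quad\text{whenever }L|\mu|\le2s_k.\tag{10}$$
For fixed $a$ we also have $s_k=\kappa k+o(1)$ uniformly over $\kappa k\le a$. Fix $b\ge0$, $\epsilon>0$, and $a>16b+1$.

*Cost of a typical node.* Let $N^v$ be the first $k\ge1$ at which $k=d$, or $M_v(k)>\ell$, or the index of $v$ is below $-b$. We bound $\mathbb P(N^v>k)$ in three ranges.

1. For $\kappa k\le a$, Lemma 2 and uniform continuity of $W_v$ show that the index equals $W_v(\kappa k)-\kappa k/2+o_P(1)$, uniformly in $k$. So $\mathbb P(N^v>k)\le\mathbb P(N_{b+\epsilon}>k)+o(1)$.
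2. For $\kappa k>a$ and $k\le k_1$, the event $|W_v(s_k)|\le s_k/4$ makes the index at most $-s_k/8+o(1)<-b$, by (10). So $\mathbb P(N^v>k)\le2e^{-\kappa k/64}+1/n$.
3. For $k_1<k<d$, the bound at $k_1$ gives $\mathbb P(N^v>k)\le n^{-\gamma/32+o(1)}$. The sum over this range is $o(1)$.

Summing gives $\mathbb EN^v\le q_\kappa(b+\epsilon)+O(\omega e^{-a/64})+o(\omega)$. As $a$ and $\epsilon$ are arbitrary, $\mathbb EN^v\le q_\kappa(b)+o(\omega)$. The $N^v$ are independent and at most $d$. By Chebyshev's inequality, for fixed $\alpha\in(0,1]$, whp
$$\sum_{v\le\alpha n,\ v\notin\mathcal R}N^v\le n\,\big(\alpha q_\kappa(b)+o(\omega)\big).\tag{11}$$

*Survival of a top node.* The gaps among the $m+1$ largest values are of order $1/L$ in probability, and $n/r\to\infty$. So whp the $m$ best nodes lie outside the pool, have the $m$ largest endpoints $B_v(1)$, and satisfy
$$\ell+1/L\le B_v(1)=(1+o(1))L.$$
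Conditionally on all endpoints, write $B_v(t)=tB_v(1)+\tilde B_v(t)-t\tilde B_v(1)$, with independent Brownian motions $\tilde B_v$. For a top node this gives
$$W_v(s)=\tilde W_v(s)+(1+o_P(1))\,s,\qquad\tilde W_v(s)=L\tilde B_v(s/L^2).$$
Say that $v$ *survives* if its index exceeds $-b$ at every $k\ge1$ before its mean first exceeds $\ell$. Its mean does so by $k=d$ at the latest. We consider the same three ranges.

1. For $\kappa k\le a$, the index is $\tilde W_v(\kappa k)+\kappa k/2+o_P(1)$, uniformly. It stays above $-b$ with probability at least $p_\kappa(b-\epsilon)-o(1)$.
2. For $\kappa k>a$ and $k\le k_1$, (1) gives $|\tilde W_v(s_k)|\le s_k/4$ for all such $k$, except with probability $4e^{-a/64}$. By (10), the index is then at least $(\frac18-o(1))s_k>0$.
3. For $k>k_1$ we have $\tau_k\ge\gamma/3$. If $M_v(k)\le\ell$, Hölder continuity of the bridge gives, uniformly in $k$,
$$0\le\ell-M_v(k)\le(1-\tau_k)B_v(1)+O_P(1)(1-\tau_k)^{1/3}-\tfrac1{2L}.$$
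Whp this forces $1-\tau_k\ge L^{-4}$, and then
$$\frac{\ell-M_v(k)}{\sqrt{1-\tau_k}}\le\big(\sqrt{1-\gamma/3}+o(1)\big)L.$$
The choice $j=d$ gives a score of at least $n^{-1+\gamma/3-o(1)}$. Since $\sigma(0,0)\le F(\ell,1)=n^{-1+o(1)}$, the index is positive.

The $\tilde W_v$ are independent, and the labels of the top nodes are uniform and independent of them. Let $a\to\infty$ and $\epsilon\to0$. With probability at least $1-(1-\alpha p_\kappa(b))^m-o(1)$, some top node $v\le\alpha n$ survives.

*Counting queries.* Suppose this happens, and let either $b=0$ or $\alpha=1$. Until $v$ is evaluated, it is eligible and has index at least $-b$. So each node $u$ receives at most $N^u$ queries in that period. If $b=0$, no node $u>v$ is selected in that period: an unqueried node has index zero, while $v$ first wins the tie and afterwards has a positive index.

By (11), $v$ is evaluated within $n(\alpha q_\kappa(b)+o(\omega))$ queries, including the $o(n)$ spent on the pool. If $q/\omega\to0$, the claim is trivial. Otherwise Lemma A.1(i) lets us choose such a pair $(\alpha,b)$ with $\lim\alpha q_\kappa(b)/\omega<\lim q/\omega$ and with $\lim\alpha p_\kappa(b)$ arbitrarily close to $\lim\Psi_\kappa(q)$. ∎

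**(F) Proofs of Propositions 1–3.**

*Proposition 1.* Define $\nu_v$ and $\mu_v$ from all preselected partners of $v$, and fix $0<\epsilon<\min(\xi,1)/4$. All but $o(n)$ nodes have $o(D)$ partners, and for these (3) gives $\nu_v=o_P(1)$. Given the design, $\nu_v$ is a function of $X_{-v}$. With the weights of (B) for $m=1$,
$$\mathbb P(\nu_{v^*}>\epsilon^3)=\frac1n\sum_v\mathbb E[\zeta_v\mathbf 1\{\nu_v>\epsilon^3\}]\to0 .$$
The probability that some node has $\nu_v\le\epsilon^3$ and $\mu_v>\epsilon L$ is at most $n^{1-1/\epsilon}$. So whp $\mu_{v^*}\le\epsilon L$, while $y^*\ge(1-\epsilon)L$.

Whether $v$ is evaluated is determined by the seed, $X_{-v}$, and the entries at $v$. The expected number of evaluated nodes with $\mu_v\le\epsilon L$ and $y(v)\ge(1-\epsilon)L$ is therefore at most $T\,\bar\Phi((1-2\epsilon)L)\le n^{4\epsilon-\xi}\to0$. ∎

*Proposition 2.* Choose a real $\bar k$ with $q=o(\bar k)$ and $\bar k=o(D/(\log n\log\log n))$. All but $o(n)$ nodes are unevaluated, lie outside the fixed set, and have at most $\bar k$ partners, all in that set. If $\bar k<1$, these nodes have $\nu_v=0$.

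Otherwise, enlarge the fixed set to a size $r'\asymp D$. Apply (3) with $t=2\bar k\log(er'/\bar k)$ to its at most $(er'/\bar k)^{\bar k}$ subsets of size at most $\bar k$. Whp all of them have $\tau(S)=O(t/D)=o(L^{-2})$.

In both cases (6) gives $\bar\Lambda\to1$ in probability, and (5) gives $\mathbb P(\rho>1)\to1$. ∎

*Proposition 3.* Take $\bar k=0$ in (A). Untouched nodes have $\Lambda_v=1$, so $\bar\Lambda\ge(1-2q)_+-o(1)$. The lower bound follows from (5).

For the upper bound, build the pool of Section 4.1 and fix $\epsilon>0$. Query disjoint pairs that cover a fraction $(\min(2q,1)-\epsilon)_+$ of the other nodes. Keep both endpoints of a pair when $|A_{uv}|\ge(L\sqrt d)^{1/2}$. By Chebyshev's inequality, the expected fraction kept is at most $\sqrt d/L=o(1)$.

Each of the $m$ best nodes has $x_v=L\theta+o_P(L)$. If it is covered, its partner is an independent standard Gaussian up to total variation $o(1)$. Since the threshold is $o(L)$, the node is kept whp.

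Now query every kept node against the best pool node, whose membership is also $L\theta+o_P(L)$. Whp the answer exceeds $L^2/2$ for every covered top node, and for at most $n^{3/4+o(1)}$ nodes in total. Pin these nodes and evaluate the best of them. Everything except the disjoint pairs costs $o(n)$ queries. So whp $\rho\le m$ whenever one of the $m$ best nodes is covered. Let $\epsilon\to0$. ∎
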